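\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wb}{\overline{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal Estimation of the Diagonal of an Inverse\\ from Matrix Quadratic Form Oracles}
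\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a symmetric $d\times d$ matrix with $I\preceq A\preceq\kappa I$ that is accessible only through quadratic forms $u^\top Au$. We determine how many adaptive queries are needed to estimate the diagonal of $A^{-1}$ so that each entry has relative error at most $\eps$ with probability at least $1-\delta$. For every dimension $d$, every $\delta\le1/3$, and all $\kappa$ and $1/\eps$ above an absolute constant, the answer is
\[
\Theta\Big(d\cdot\min\Big\{d,\ \frac{\sqrt\kappa\,\log(1/\delta)}{\eps^2}\Big\}\Big),
\]
with no hidden logarithmic factors. Thus the dimension, the Krylov depth and the number of Monte Carlo probes multiply, until it is cheaper to read the whole matrix. The lower bound holds for randomized algorithms that make arbitrary exact linear measurements of $A$. In the same range of $\kappa$ and $\eps$, we also determine the norm-wise sample complexity at constant failure probability.
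\end{abstract}

\section{Introduction}

The matrix whose diagonal is wanted in an application is often the inverse of the matrix that one can access. The diagonal of the inverse of a precision matrix lists the marginal variances used in uncertainty quantification \cite{bcf,py}. The diagonal of an inverse Hessian is used to prune neural networks \cite{hs}. Computing such diagonals is regarded as harder than solving a linear system \cite{ts}.

Motivated by zeroth-order optimization, Ye and Chang \cite{yc} studied diagonal estimation with the oracle $Q_A(u)=u^\top Au$, which for a Hessian can be approximated from three function values. Their estimator of $\diag(A)$ needs about $d$ times as many queries as estimators based on matrix-vector products, and they attribute this factor to the smaller amount of information in a quadratic form. For $\diag(A)$ itself the loss is not inherent at high accuracy, since the $d$ queries $Q_A(e_i)$ give the exact answer. For $\diag(A^{-1})$ no such shortcut is available, and it is natural to ask what the weaker oracle really costs.

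Suppose that $I\preceq A\preceq\kappa I$. The standard approach is the estimate
\begin{equation}\label{eq:basic}
\diag(A^{-1})\approx\frac1r\sum_{t=1}^r\big[q(A)u^{(t)}\big]^2,\qquad u^{(t)}\sim\cN(0,I_d),\quad q(x)\approx x^{-1/2},
\end{equation}
where $[\cdot]^2$ is the entrywise square. It has three nested loops. There are $r\approx\eps^{-2}\log(1/\delta)$ probes. Each probe needs a polynomial of degree about $\sqrt\kappa$. Each product with $A$ needs about $d$ quadratic forms. An adaptive algorithm does not have to respect this nesting: it can reuse Krylov vectors as probes, compute only part of a product, or let one scalar query serve many probes. We prove that, in the worst case, the product of the three costs is nevertheless necessary until it reaches $d^2$.

\subsection{Literature Review}

Stochastic diagonal estimators based on matrix-vector products were introduced in \cite{bks} and analyzed in \cite{bn,his,dm}. Our upper bound combines known ideas: estimating variances from Gaussian samples \cite{py}, sampling by polynomials in $A$ \cite{cs}, and multilevel Monte Carlo \cite{giles,ht}. The contribution of this paper is the lower bound.

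Earlier lower bounds for related problems capture some of the factors. The Monte Carlo rate is necessary for trace estimation from quadratic forms \cite{wwz} and for diagonal approximation from matrix-vector products \cite{amsel}. In the matrix-vector model, Braverman et al.\ \cite{bhsw} introduced Wishart matrices as hard instances for linear systems and the smallest eigenvalue. Chewi et al.\ \cite{chewi} and Derezi\'nski, Epperly and Meyer \cite{dem} proved bounds of order $\sqrt\kappa$ times a logarithm for inverse traces, Gaussian sampling and linear systems in high dimension. These arguments use the fact that a query reveals an entire vector $Av$.

The closest work is that of Dorn et al.\ \cite{dorn}. They prove that minimizing a quadratic to sufficient accuracy from exact function values takes $\Omega(d\min\{d,\sqrt\kappa\})$ queries. They describe the posterior of a Wishart matrix as a law on an affine slice, compare the mean of the inverse with the inverse of the mean on that slice, and use a trace identity to bound the operator norm of the posterior mean of the inverse. We use this framework. In particular, our Lemma~\ref{lem:budget} is a block-diagonal trace version of their Proposition~B.7, which we prove using the slicing theorem \cite{kl}. Bounds of this kind say that the columns of $A^{-1}$ are hard to predict. They do not rule out predicting the $d$ diagonal entries, and they do not give the factor $\eps^{-2}\log(1/\delta)$. The new steps are Lemmas~\ref{lem:fisher}--\ref{lem:anti}. We know of no earlier lower bound in which all three costs multiply.

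\subsection{Contributions}

The following statements hold for all $d$, when $\kappa$ and $1/\eps$ exceed an absolute constant and $\delta\le1/3$.
\begin{enumerate}
\item The element-wise sample complexity of estimating $\diag(A^{-1})$ from quadratic forms is $\Theta(d\min\{d,\sqrt\kappa\,\eps^{-2}\log(1/\delta)\})$ (Theorem~\ref{thm:main}). Arbitrary linear measurements do not reduce it.
\item The norm-wise sample complexity at success probability $2/3$ is $\Theta(d\min\{d,\sqrt\kappa\,\eps^{-2}\})$ (Theorem~\ref{thm:norm}).
\item For this problem, one matrix-vector product is worth $\Theta(d)$ quadratic forms. We also obtain a lower bound for drawing many independent Gaussian samples with precision matrix $A$ (Corollary~\ref{cor}).
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\ip{M,M'}=\tr(MM')$ for symmetric matrices. The positive part of $M$ is $M_+$, and $P_S$ is the orthogonal projection onto a subspace $S$. For $W\succ0$ we use the local norm $\norm{M}_W^2=\tr(W^{-1}MW^{-1}M)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

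\paragraph{Query Model} The input is a symmetric matrix with $I\preceq A\preceq\kappa I$, where $\kappa$ is known. A \emph{linear measurement} returns the exact value $\ip{M,A}$ for a chosen symmetric $M$. A quadratic form is the case $M=uu^\top$. An algorithm chooses its queries and its output $g\in\RR^d$ as Borel functions of a random seed and the previous answers. Its cost is its worst-case number of queries. With $z=\diag(A^{-1})$, we consider two guarantees, each required for every input:
\begin{align}
\text{element-wise:}\quad&\PP\{|g_i-z_i|>\eps z_i\}\le\delta\quad\text{for each }i=1,\dots,d,\label{eq:elem}\\
\text{norm-wise:}\quad&\PP\{\norm{g-z}>\eps\norm z\}\le1/3.\label{eq:norm}
\end{align}

\section{Inverse Diagonal Estimation Based on Quadratic Form Oracles}

\subsection{Algorithm Description}

The algorithm needs polynomials that approximate $x^{-1/2}$ in relative error.

\begin{lemma}\label{lem:poly}
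Let $\kappa>1$ and $q_0=0$. There are polynomials $q_j$ of degree at most $j\sqrt\kappa$ such that $|\sqrt x\,q_j(x)-1|\le2^{-j}$ on $[1,\kappa]$ for all $j\ge0$.
\end{lemma}
\begin{proof}
For $j\ge1$ let $k=\lceil j\sqrt\kappa\rceil$ and $p(x)=T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)$, where $T_k$ is the Chebyshev polynomial. Then
\[
q_j(x)=\frac2\pi\int_0^\infty\frac{1-p(x)/p(-t^2)}{x+t^2}\,dt
\]
is a polynomial of degree at most $k-1$. On $[1,\kappa]$ we have $|p(x)/p(-t^2)|\le1/p(0)\le2e^{-2k/\sqrt\kappa}\le2^{-j}$. The claim follows from $\frac2\pi\int_0^\infty(x+t^2)^{-1}dt=x^{-1/2}$.
\end{proof}

Algorithm~\ref{alg} is a multilevel form of Eq.~\eqref{eq:basic}. Most probes use a polynomial of low degree, which saves a factor $\log(1/\eps)$.

\begin{algorithm}[ht]
\caption{Inverse Diagonal Estimation from Quadratic Forms}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the oracle $Q_A$ and parameters $\kappa,\eps$. Set $L=\lceil\log_2(6/\eps)\rceil$.
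\FOR{$j=1,\dots,L$}
\STATE Draw $r_j=\lceil4000\cdot2^{-j}\eps^{-2}\rceil$ fresh vectors $u\sim\cN(0,I_d)$.
\STATE Let $g^{(j)}$ be the average of $[q_j(A)u]^2-[q_{j-1}(A)u]^2$ over these vectors. Compute each product with $A$ by $(Av)_i=\frac14\big(Q_A(v+e_i)-Q_A(v-e_i)\big)$.
\ENDFOR
\STATE {\bf Output:} $g=\sum_{j=1}^Lg^{(j)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Let $\kappa>1$ and $0<\eps<1$. Algorithm~\ref{alg} computes $\cO(\sqrt\kappa/\eps^2)$ products with $A$, and so makes $\cO(d\sqrt\kappa/\eps^2)$ queries. Each of the events $|g_i-z_i|\le\eps z_i$, and the event $\norm{g-z}\le\eps\norm z$, has probability at least $3/4$.
\end{theorem}

Alternatively, the $d(d+1)/2$ queries $Q_A(e_i+e_j)$, $i\le j$, determine $A$. The next theorem says that the better of these two methods is optimal.

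\begin{theorem}\label{thm:norm}
There are absolute constants $\kappa_0,\eps_0>0$ such that, for all $d\ge1$, $\kappa\ge\kappa_0$ and $0<\eps\le\eps_0$, the least number of quadratic form queries that achieves Eq.~\eqref{eq:norm} is
\[
\Theta\big(d\cdot\min\{d,\ \sqrt\kappa/\eps^2\}\big).
\]
The lower bound also holds for arbitrary adaptive linear measurements.
\end{theorem}

\subsection{High Probability Version}

As in \cite{yc}, the failure probability can be reduced by taking the coordinatewise median of $\cO(\log(1/\delta))$ runs. Our main theorem shows that this last factor is necessary too.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_0,\eps_0>0$ such that, for all $d\ge1$, $\kappa\ge\kappa_0$, $0<\eps\le\eps_0$ and $0<\delta\le1/3$, the least number of quadratic form queries that achieves Eq.~\eqref{eq:elem} is
\begin{equation}\label{eq:main}
\Theta\Big(d\cdot\min\Big\{d,\ \frac{\sqrt\kappa\,\log(1/\delta)}{\eps^2}\Big\}\Big).
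\end{equation}
The lower bound also holds for arbitrary adaptive linear measurements.
\end{theorem}

A single prescribed entry $z_i$ costs only $\cO(d\sqrt\kappa\log(1/\eps))$ queries by conjugate gradients. The factor $\eps^{-2}$ therefore comes from serving all entries with one set of queries. The theorem has the following consequences.

\begin{corollary}\label{cor}
Let the parameters be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item The number of matrix-vector products needed for Eq.~\eqref{eq:elem} is $\Theta(\min\{d,\sqrt\kappa\,\eps^{-2}\log(1/\delta)\})$.
\item The number of exact values of an unknown quadratic function with Hessian $A$ needed for Eq.~\eqref{eq:elem} is given by Eq.~\eqref{eq:main}.
\item Let $r\ge12/\eps_0^2$. Producing $r$ vectors whose joint law is within total variation distance $1/6$ of $\cN(0,A^{-1})^{\otimes r}$, for every input, takes $\Omega(d\min\{d,r\sqrt\kappa\})$ linear measurements.
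\end{enumerate}
\end{corollary}
\begin{proof}
A product $Av$ consists of $d$ linear measurements, which gives the lower bound in part 1. The upper bound follows from medians of Algorithm~\ref{alg}, or from reading the $d$ columns. For part 2, a quadratic $f$ satisfies $f(u)+f(-u)-2f(0)=Q_A(u)$, and $f=Q_A/2$ is an admissible instance. For part 3, the mean of the entrywise squares of $r$ exact samples has relative variance $2/r$ in each entry. Hence the given vectors achieve Eq.~\eqref{eq:elem} with $\eps=\sqrt{12/r}$ and $\delta=1/3$.
\end{proof}

\section{Sample Complexity Analysis}

Section~\ref{sec:var} proves the upper bound. For the lower bound, we take a block-diagonal Wishart matrix $W$ with blocks of size $n\approx\sqrt\kappa\,m$, where $m\approx\eps^{-2}\log(1/\delta)$. We show that a constant fraction of its degrees of freedom must be measured.

The idea is to perturb row and column $i$ in $m$ directions. Dense queries may detect every such perturbation, so we subtract from each one its projection onto the span of the queries. This correction must be small in the local norm, although $W$ is badly conditioned. We achieve this by drawing the directions from $\cN(0,W^{-1})$, which favors the small eigenvalues of $W$ and keeps the posterior of Wishart form (Section~\ref{sec:post}). On the resulting slice of dimension at most $m$, a contraction towards the mean changes $(W^{-1})_{ii}$ by a factor $1-\Omega(\eps)$ and costs only $e^{-\cO(1+m\eps^2)}$ in probability (Section~\ref{sec:anti}).

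\subsection{Variance of Estimation}\label{sec:var}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The expectations telescope to $\EE g=\diag(q_L(A)^2)$. By Lemma~\ref{lem:poly}, $|\EE g_i-z_i|\le3\cdot2^{-L}z_i\le\eps z_i/2$.

Entry $i$ of a sample at level $j$ is the product of the centered Gaussian variables $((q_j-q_{j-1})(A)u)_i$ and $((q_j+q_{j-1})(A)u)_i$. Their variances are at most $9\cdot4^{-j}z_i$ and $9z_i$. By Cauchy--Schwarz, the second moment of the product is at most $243\cdot4^{-j}z_i^2$. Therefore
\[
\Var g_i\le\sum_{j}243\cdot4^{-j}z_i^2/r_j\le\eps^2z_i^2/16 .
\]
Markov's inequality for $(g_i-\EE g_i)^2$ and for $\norm{g-\EE g}^2$ gives both guarantees. The number of products is at most $\sum_j2r_jj\sqrt\kappa\le C\sqrt\kappa(\eps^{-2}+L^2)\le C\sqrt\kappa/\eps^2$.
\end{proof}

\subsection{The Posterior after Adaptive Queries}\label{sec:post}

Let $\VV$ be the space of symmetric block-diagonal matrices with $\ell$ blocks of size $n$, and write $W_b$ for block $b$. For $a\ge10$ with $2a$ an integer and $0\prec\Lambda\in\VV$, put
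\[
V(W)=-a\log\det W+\tfrac12\ip{\Lambda,W}\quad\text{for }W\succ0,\qquad V(W)=+\infty\quad\text{otherwise}.
\]
Let $\cW(a,\Lambda)$ be the law on $\VV$ with density proportional to $e^{-V}$. Its blocks are independent Wishart matrices with $\nu=n+1+2a$ degrees of freedom and scale matrices $\Lambda_b^{-1}$. The normalized restriction of $e^{-V}$ to an affine subspace that meets the positive definite cone is called a \emph{slice law with exponent $a$}. Congruence by a positive definite element of $\VV$ maps slice laws to slice laws with the same exponent.

Consider a slice law with mean $\Wb$ and direction space $U$ of dimension $q$. The density vanishes to order at least $a$ on the boundary and decays exponentially, so the integrations by parts below have no boundary terms. Constant vector fields give, for $M\in U$,
\begin{equation}\label{eq:ibp1}
\EE\ip{\nabla V,M}=0,\qquad\EE\ip{\nabla V,M}^2=a\,\EE\norm M_W^2,\qquad\EE\big[\ip{\nabla V,M}\ip{M,W-\Wb}\big]=\norm M_F^2 .
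\end{equation}
The field $W-\Wb$ has divergence $q$. So $Z=\ip{\nabla V,W-\Wb}-q$ satisfies $\EE[ZF]=\EE\ip{\nabla F,W-\Wb}$ for $F=1$ and $F=Z$. These two cases read
\begin{equation}\label{eq:ibp2}
\ip{\EE W^{-1},\Wb}=\ell n+q/a,\qquad\EE Z^2=q+a\,\EE\norm{W-\Wb}_W^2 .
\end{equation}
The Hessian of $V$ is $a\norm{\cdot}_W^2$. The Brascamp--Lieb inequality (Lemma~\ref{lem:lc}) thus gives, for smooth square-integrable $F$,
\begin{equation}\label{eq:bl}
\Var F\le a^{-1}\,\EE\norm{W^{1/2}(\nabla F)W^{1/2}}_F^2 .
\end{equation}
Here $\nabla F$ may be taken in $\VV$, because restricting to $U$ only decreases the dual norm.

Now let a deterministic algorithm make $N\le\dim\VV$ adaptive linear measurements of $W\sim\cW(a,\Lambda)$. By Gram--Schmidt and padding, we may assume that its queries $M_1,\dots,M_N\in\VV$ are orthonormal. Let $S$ be their span and $\cF$ the $\sigma$-field of the answers. The map from $W$ to the answers and the coordinates of $P_{S^\perp}W$, in a measurably chosen orthonormal basis, preserves Lebesgue measure. This follows from Fubini's theorem, one query at a time. Hence, given $\cF$, the matrix $W$ has a slice law with direction space $S^\perp$ and the same $a,\Lambda$.

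The next two lemmas limit what the queries can achieve. They are proved in Appendices~\ref{app:budget} and~\ref{app:fisher}.

\begin{lemma}\label{lem:budget}
Let $W\sim\cW(a,\Lambda)$ and $J=2a\,\Lambda^{-1/2}\,\EE[W^{-1}\mid\cF]\,\Lambda^{-1/2}$. Then $\EE J=I$ and $\EE\tr(J-2I)_+\le CN/n$.
\end{lemma}

\begin{lemma}\label{lem:fisher}
Let $W\sim\cW(a,I)$ with $a\le n$. Then
\[
\EE\sum_{j=1}^N\norm{M_j}_W^2\le C\,\frac{\ell n^2}{a^2}\Big(\frac N{\ell n^2}+\frac1{\sqrt a}\Big).
\]
\end{lemma}

We now construct the perturbations. Given $W\sim\cW(a,I)$, draw independently for each block an $n\times m$ matrix $H_b$ with independent $\cN(0,W_b^{-1})$ columns. These matrices are used only in the analysis. Multiplying the densities shows that
\begin{equation}\label{eq:conj}
W\mid(H_b)_b\ \sim\ \cW\Big(a+\frac m2,\ I+\bigoplus_bH_bH_b^\top\Big).
\end{equation}
For an index $i$ in block $b$, let $h_1,\dots,h_m$ be the columns of $H_b$, padded with zeros. Define
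\[
B_{it}=h_te_i^\top+e_ih_t^\top\in\VV,\qquad U_i=\operatorname{span}\{B_{it}-P_SB_{it}:1\le t\le m\}\subseteq S^\perp .
\]
Fix $\rho=1/20000$, and let $\mu>0$. We say that $W$ is \emph{good for $i$} if $H_b$ has rank $m$ and
\begin{equation}\label{eq:good}
\sum_{t=1}^m\norm{P_SB_{it}}_W^2\le\frac m{16}\,(W^{-1})_{ii}\,\lambda_{\min}(H_b^\top W_b^{-1}H_b),\qquad\mu\norm{W_b^{-1}}\le\frac\rho4 .
\end{equation}

\begin{lemma}\label{lem:good}
There are absolute constants $c_0,\eta_0\in(0,1/2)$ and $m_0$ with the following property. Let $m\ge m_0$, $a=200m\le n$, $\mu=c_0a^2/n$ and $N\le\eta_0\ell n^2$. Then $W\sim\cW(a,I)$ is good for a uniformly random $i\le\ell n$ with probability at least $0.96$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wishart}, $1/(W^{-1})_{ii}\sim\chi^2_{2a+2}$ and $\EE\norm{W_b^{-1}}^{1/2}\le e\sqrt n/a$. By Markov's inequality, for small $c$ and $c_0$, each of the events
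\begin{equation}\label{eq:typical}
(W^{-1})_{ii}\ge c/a,\qquad\mu\norm{W_b^{-1}}\le\rho/4
\end{equation}
has probability at least $0.99$.

The marginal density of $H_b$ is proportional to $\det(I_n+H_bH_b^\top)^{-(\nu+m)/2}=\det(I_m+H_b^\top H_b)^{-(\nu+m)/2}$. Exchanging the roles of rows and columns shows that $H_b$ has the law of $GY^{-1/2}$. Here $G$ is an $n\times m$ standard Gaussian matrix, and $Y$ is an independent standard $m\times m$ Wishart matrix with $2a+m+1$ degrees of freedom.

Next, Eq.~\eqref{eq:conj} and Lemma~\ref{lem:wishart} show that, given $H_b$, the matrix $H_b^\top W_b^{-1}H_b$ has the law of $D^{1/2}\tilde Y^{-1}D^{1/2}$. Here $D=H_b^\top(I+H_bH_b^\top)H_b\succeq(H_b^\top H_b)^2$, and $\tilde Y$ is standard Wishart with $2a+2m+1$ degrees of freedom. Apply the singular value bounds of Lemma~\ref{lem:wishart} to $G$, $Y$ and $\tilde Y$. For large $m_0$ we obtain, with probability at least $0.99$,
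\begin{equation}\label{eq:H}
c\,\frac na\,I\preceq H_b^\top H_b\preceq C\,\frac na\,I,\qquad\lambda_{\min}(H_b^\top W_b^{-1}H_b)\ge c\,\frac{n^2}{a^3}.
\end{equation}
Under Eqs.~\eqref{eq:typical} and \eqref{eq:H}, the right side of the first inequality in Eq.~\eqref{eq:good} is at least $cn^2/a^3$.

Let $\mathcal I$ be the set of indices whose block satisfies Eq.~\eqref{eq:H}. For every $M\in\VV$,
\[
\sum_{i\in\mathcal I}\sum_t\ip{M,B_{it}}^2=4\sum_{b\text{ satisfying }\eqref{eq:H}}\norm{M_bH_b}_F^2\le C\,\frac na\,\norm M_F^2 .
\]
The quadratic form $B\mapsto\norm{P_SB}_W^2$ on $\VV$ is nonnegative and has trace $\sum_j\norm{M_j}_W^2$. Hence, by Lemma~\ref{lem:fisher},
\[
\frac1{\ell n}\,\EE\sum_{i\in\mathcal I}\sum_t\norm{P_SB_{it}}_W^2\le\frac C{\ell a}\,\EE\sum_j\norm{M_j}_W^2\le C\,\frac{n^2}{a^3}\big(\eta_0+a^{-1/2}\big).
\]
For small $\eta_0$ and large $m_0$, Markov's inequality adds at most $0.01$ to the failure probability.
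\end{proof}

\subsection{Anti-concentration on a Slice}\label{sec:anti}

In this subsection we fix $i$, $S$ and $H_b$. The matrix $W$ follows a slice law with direction space $U_i$, of dimension $q\le m$, and exponent $a'\in[200m,201m]$. We assume that $m\ge m_0$, enlarging $m_0$ when needed. Put
\[
\gamma=m/a',\qquad X=\Wb^{-1/2}W\Wb^{-1/2},\qquad\Psi=X+X^{-1}-2I\succeq0,\qquad\psi=\tr\Psi .
\]
Then $\EE X=I$, and $\EE\psi=q/a'\le\gamma$ by Eq.~\eqref{eq:ibp2}. Since $(X-X^{-1})^2=\Psi^2+4\Psi$, Eq.~\eqref{eq:bl} gives $\Var\psi\le(\EE\psi^2+4\gamma)/a'$. For $m\ge4$ this implies $\EE\psi^2\le3\gamma^2$.

Both $X$ and $X^{-1}$ are bounded by $2I+\Psi$, and $\norm{W-\Wb}_W^2=\tr(X^{-1}\Psi)\le\psi(2+\psi)$. Therefore
\begin{equation}\label{eq:mom}
\EE\norm{X^{-1}}^2\le5,\qquad\EE Z^2\le m+3\gamma a'=4m,\qquad\PP\{\psi>1/2\}\le0.01 .
\end{equation}
When $\psi\le1/2$, we have $\Wb/2\preceq W\preceq2\Wb$ and $\norm{W-\Wb}_W^2\le1$.

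The key point is that Jensen's inequality for $(W^{-1})_{ii}$ is strict by a constant factor on such a slice.

\begin{lemma}\label{lem:gap}
Suppose that some point of the slice is good for $i$ and has $\psi\le1/2$. Then
\[
\EE(W^{-1})_{ii}\ge(1+\rho)\,(\Wb^{-1})_{ii}.
\]
\end{lemma}
\begin{proof}
Write $\hat M=\Wb^{-1/2}M\Wb^{-1/2}$ and $E_t=P_SB_{it}$. Let $u$ be the unit vector along $\Wb^{-1/2}e_i$, and let $\sigma^2=2(\Wb^{-1})_{ii}\lambda_{\min}(H_b^\top\Wb_b^{-1}H_b)>0$. Replacing the good point by $\Wb$ changes each side of the first inequality in Eq.~\eqref{eq:good} by a factor of at most $4$. Also $\norm{xy^\top+yx^\top}_F^2\ge2\norm x^2\norm y^2$ for all vectors $x,y$. These two facts give
\begin{equation}\label{eq:angle}
\sum_t\norm{\hat E_t}_F^2\le\frac{m\sigma^2}2,\qquad\Big\|\sum_tx_t\hat B_{it}\Big\|_F\ge\sigma\norm x\quad\text{for all }x\in\RR^m .
\end{equation}

Let $\mathcal B=\operatorname{span}\{\hat B_{it}\}$, which has dimension $m$, and let $\hat U=\operatorname{span}\{\hat B_{it}-\hat E_t\}$. By Eq.~\eqref{eq:angle}, the linear map on $\mathcal B$ with $\hat B_{it}\mapsto\hat E_t$ has squared Hilbert--Schmidt norm at most $m/2$. So the squared distances from an orthonormal basis of $\mathcal B$ to $\hat U$ sum to at most $m/2$. Equivalently, an orthonormal basis $K_1,\dots,K_q$ of $\hat U$ satisfies $\sum_j\norm{P_{\mathcal B}K_j}_F^2\ge m/2$.

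A unit element of $\mathcal B$ has the form $yu^\top+uy^\top$ with $\norm y^2\le1/2$. Its inner product with $K_j$ is $2y^\top K_ju\le\sqrt2\norm{K_ju}$. It follows that
\[
\sum_j\norm{K_ju}^2\ge m/4 .
\]

The matrix $X$ has a slice law with direction space $\hat U$. For a unit $K\in\hat U$, Eq.~\eqref{eq:ibp1} and Cauchy--Schwarz give $1\le a'\,\EE\norm{X^{-1}}^2\cdot\EE\ip{K,X-I}^2$. Thus the covariance of $X$ on $\hat U$ is at least $1/(5a')$ times the identity, and
\[
\EE\norm{(X-I)u}^2\ge\frac1{5a'}\sum_j\norm{K_ju}^2\ge\frac\gamma{20}.
\]
Finally, $(X-I)^2=X\Psi\preceq2\Psi+\Psi^2$. Since $1/201\le\gamma\le1/200$,
\[
\frac{\EE(W^{-1})_{ii}}{(\Wb^{-1})_{ii}}-1=\EE\,u^\top\Psi u\ge\frac12\Big(\frac\gamma{20}-3\gamma^2\Big)\ge\rho.\qedhere
\]
\end{proof}

We turn this gap into a lower bound on the probability of error. The shift $\mu$ in the next lemma will keep the hard input bounded away from singular matrices.

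\begin{lemma}\label{lem:anti}
Let $\phi(W)=((W+\mu I)^{-1})_{ii}$ and $0<\eps\le\rho/30$. There is an absolute constant $C_2$ such that, for every real number $x$,
\[
\PP\{|x-\phi(W)|>\eps\phi(W)\}\ge\tfrac14e^{-C_2m\eps^2}\big(\PP\{W\text{ is good for }i\}-0.03\big).
\]
\end{lemma}
\begin{proof}
We may assume that the right side is positive. Then Lemma~\ref{lem:gap} applies, by Eq.~\eqref{eq:mom}. For $F=(W^{-1})_{ii}$, Eq.~\eqref{eq:bl} gives $\Var F\le\EE F^2/a'$, that is, $\Var F\le(\EE F)^2/(a'-1)$. Let $\mathcal E$ be the event that $W$ is good for $i$ and
\[
\psi\le1/2,\qquad Z\ge-20\sqrt m,\qquad(W^{-1})_{ii}\ge(1+\rho/2)(\Wb^{-1})_{ii}.
\]
By Eq.~\eqref{eq:mom} and Chebyshev's inequality, each of these three conditions fails with probability at most $0.01$ when $m_0$ is large. So $\PP(\mathcal E)\ge\PP\{W\text{ is good for }i\}-0.03$.

On $\mathcal E$ we have $W_b+\mu I\preceq(1+\rho/4)W_b$, and hence
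\[
\phi(\Wb)\le(\Wb^{-1})_{ii}\le\frac{1+\rho/4}{1+\rho/2}\,\phi(W)\le(1-\rho/5)\,\phi(W).
\]
Let $s=15\eps/\rho\le1/2$ and $W'=(1-s)W+s\Wb$, which lies in the same slice. The function $\phi$ is convex, so $\phi(W')\le(1-3\eps)\phi(W)$ on $\mathcal E$. Let $\mathcal D$ be the set of points of the slice where $|x-\phi|>\eps\phi$. Since $(1+\eps)(1-3\eps)<1-\eps$, on $\mathcal E$ at least one of $W$ and $W'$ lies in $\mathcal D$.

It remains to compare probabilities. The map $W\mapsto W'$ has Jacobian $(1-s)^q$. The eigenvalues $\xi_j$ of $I-X^{-1}$ are at most $1$, and $\sum_j\xi_j^2=\norm{W-\Wb}_W^2$. Using $\log(1-y)+y\ge-y^2$ for $y\le1/2$, we obtain on $\mathcal E$
\begin{align*}
\log\frac{(1-s)^qe^{-V(W')}}{e^{-V(W)}}&=sZ+q\big(\log(1-s)+s\big)+a'\sum_j\big(\log(1-s\xi_j)+s\xi_j\big)\\
&\ge-20s\sqrt m-202ms^2\ \ge\ -1-302ms^2 .
\end{align*}
A change of variables gives $\PP(\mathcal E\cap\{W'\in\mathcal D\})\le e^{1+302ms^2}\PP(\mathcal D)$. Therefore $\PP(\mathcal E)\le4e^{302ms^2}\PP(\mathcal D)$, which is the claim.
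\end{proof}

\subsection{Proofs of the Main Theorems}

A Wishart matrix is not always an admissible input. When there are many blocks, it is even likely that some block is not admissible. The next proof repairs this without conditioning the prior.

\begin{proposition}\label{prop:hard}
There are positive absolute constants $m_0,c_1,C_1$ with the following property. Let $m,n,d$ be integers with $m\ge m_0$ and $200m\le n\le d$, and let $\kappa\ge C_1(n/m)^2$. Then there are a number $\theta>0$ and a random matrix $A$, always satisfying $I\preceq A\preceq\kappa I$, such that for an independent uniform index $i\le d$:
\begin{enumerate}
\item for $0<\eps\le\rho/30$, the output $g$ of any algorithm with at most $c_1dn$ linear measurements satisfies
\[
\PP\{|g_i-z_i|>\eps z_i\}\ge\tfrac1{10}e^{-C_2m\eps^2};
\]
\item $\EE z_i^2\le2\theta^2$ and $\PP\{z_i<c_1\theta\}\le0.02$.
\end{enumerate}
\end{proposition}
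\begin{proof}
Let $\ell=\lfloor d/n\rfloor$, so that $\ell n\ge d/2$. Take $a=200m$, $\mu=c_0a^2/n$, $\theta=\mu/a$ and $W\sim\cW(a,I)$. Let $k_0=\lceil4/\eta_0\rceil$, and enlarge $m_0$ so that $n\ge k_0$.

Split the indices of each block into $k_0$ groups of size at most $2n/k_0$. Call a block \emph{retained} if the principal submatrix on each of its groups has norm at most $9\nu$. A retained block is positive definite, so it satisfies $\norm{W_b}\le9k_0\nu$. By Lemma~\ref{lem:wishart}, each block is retained with probability at least $0.99$. Let $A$ be block diagonal with
\[
A_b=I+W_b/\mu\quad\text{if block $b$ is retained},\qquad A_b=\theta^{-1}I\quad\text{otherwise},
\]
and with $\theta^{-1}I$ on the last $d-\ell n$ coordinates. Since $\nu\le4n$ and $\theta^{-1}=n/(c_0a)$, we always have $I\preceq A\preceq C_1(n/m)^2I$ for a suitable $C_1$.

For part 1, it suffices to treat each value of the seed. We simulate the algorithm with measurements of $W$. First we read all the group submatrices, using at most $2\ell n^2/k_0\le\eta_0\ell n^2/2$ measurements. This reveals which blocks are retained. After that, each measurement of $A$ costs one measurement of $W$. If $c_1\le\eta_0/4$, the total is at most $\eta_0\ell n^2$, and Lemma~\ref{lem:good} applies to the simulation.

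Fix $i\le\ell n$. Condition on all $H_b$, on the answers, and then on the projection of $W$ onto $U_i^\perp$. By Eq.~\eqref{eq:conj} and $U_i\subseteq S^\perp$, the result is a slice law with direction space $U_i$ and exponent $a+m/2$. The output $g_i$ and the set of retained blocks are constant on this slice. If the block of $i$ is retained, then $z_i=\mu\phi(W)$. Apply Lemma~\ref{lem:anti} with $x=g_i/\mu$ and average over the conditioning and over $i$. A uniform $i\le d$ satisfies $i\le\ell n$ with probability at least $1/2$, so
\[
\PP\{|g_i-z_i|>\eps z_i\}\ge\tfrac12\cdot\tfrac14e^{-C_2m\eps^2}(0.96-0.01-0.03)\ge\tfrac1{10}e^{-C_2m\eps^2}.
\]

For part 2, $z_i$ equals either $\theta$ or $\mu\phi(W)\le\mu(W^{-1})_{ii}$, and $\EE(W^{-1})_{ii}^2=1/(2a(2a-2))\le a^{-2}$. This gives the moment bound. Under Eq.~\eqref{eq:typical} we have $\mu\phi(W)\ge c\theta$, which gives the probability bound for small $c_1$.
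\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the coordinatewise median of $T$ runs of Algorithm~\ref{alg}, where $T$ is the least odd integer above $8\log(1/\delta)$. By Theorem~\ref{thm:upper} and Hoeffding's inequality, each entry fails with probability at most $e^{-T/8}\le\delta$. Together with the option of reading $A$, this proves the upper bound.

For the lower bound, suppose that $N$ measurements achieve Eq.~\eqref{eq:elem}. The inputs $I$ and $\kappa I$ must be distinguished, so $N\ge1$. This settles the case $d<200m_0$. Otherwise set
\begin{equation}\label{eq:param}
m=\min\Big\{\Big\lfloor\frac{\log(1/\delta)}{C_2\eps^2}\Big\rfloor,\Big\lfloor\frac d{200}\Big\rfloor\Big\},\qquad n=\min\big\{d,\ m\lfloor\sqrt{\kappa/C_1}\rfloor\big\}.
\end{equation}
For small $\eps_0$ and large $\kappa_0$, these values satisfy the assumptions of Proposition~\ref{prop:hard}. Moreover $n\ge c\min\{d,\sqrt\kappa\,\eps^{-2}\log(1/\delta)\}$. This is immediate if $m$ equals the first term of its minimum, and otherwise $n\ge200m\ge d/2$.

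The coordinatewise median of $81$ runs fails in each entry with probability at most $(4\delta(1-\delta))^{81/2}\le\delta^4$, because $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$. But $\delta^4<\delta/10\le\frac1{10}e^{-C_2m\eps^2}$. Proposition~\ref{prop:hard} therefore forces $81N>c_1dn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The upper bound follows from Theorem~\ref{thm:upper} or from reading $A$. Suppose that $N$ measurements achieve Eq.~\eqref{eq:norm}. Small $d$ is handled as above.

Run the algorithm a large constant odd number of times, and return the output $g$ whose median distance to all the outputs is smallest. With probability at least $0.99$ a majority of the runs succeed, and then $\norm{g-z}\le3\eps\norm z$. Put $\eps'=50\eps/c_1$. Choose $m,n$ by Eq.~\eqref{eq:param}, with $\eps'$ in place of $\eps$ and $1/2$ in place of $\log(1/\delta)$. Part 2 of Proposition~\ref{prop:hard} and Markov's inequality give
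\[
\PP\{|g_i-z_i|>\eps'z_i\}\le0.01+0.02+\frac{9\eps^2\cdot2\theta^2}{(\eps'c_1\theta)^2}<0.04<\tfrac1{10}e^{-1/2}.
\]
By part 1, $N\ge cdn\ge cd\min\{d,\sqrt\kappa/\eps^2\}$.
\end{proof}

\section{Conclusion}

We determined, up to absolute constants, the number of quadratic form queries needed to estimate the diagonal of the inverse of a positive definite matrix, for all dimensions and all sufficiently large $\kappa$ and $1/\eps$. In this range, the factor $d$ between quadratic forms and matrix-vector products is a property of the problem and applies to every algorithm. The thresholds $\kappa_0$ and $1/\eps_0$ produced by the proof are large, and we have not tried to reduce them. If all $d$ entries must be accurate simultaneously, a union bound replaces $\log(1/\delta)$ by $\log(d/\delta)$ in the upper bound. We have not shown that this additional $\log d$ is necessary.

\appendix

\section{Some Useful Lemmas}

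\begin{lemma}\label{lem:wishart}
Let $Y$ be an $n\times n$ Wishart matrix with $\nu\ge n+2$ degrees of freedom and scale matrix $\Sigma$, where $n\ge2$.
\begin{enumerate}
\item {\rm(\cite[Section 3.2]{muir})} We have $\EE Y=\nu\Sigma$, $\EE Y^{-1}=\Sigma^{-1}/(\nu-n-1)$ and $\Var\ip{M,Y}=2\nu\tr(\Sigma M\Sigma M)$. For a fixed $n\times m$ matrix $H$ of rank $m$, the matrix $(H^\top Y^{-1}H)^{-1}$ is Wishart with $\nu-n+m$ degrees of freedom and scale matrix $(H^\top\Sigma^{-1}H)^{-1}$.
\item {\rm(\cite[Proposition 10.2]{hmt})} If $\Sigma=I$, then $\EE\norm{Y^{-1}}^{1/2}\le e\sqrt\nu/(\nu-n)$.
\item {\rm(\cite[Theorem II.13]{ds})} If $\Sigma=I$ and $t>0$, then with probability at least $1-2e^{-t^2/2}$ all eigenvalues of $Y^{1/2}$ lie within $\sqrt n+t$ of $\sqrt\nu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lc}
Let $f$ be a log-concave probability density on $\RR^N$ with covariance matrix $\Gamma$.
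\begin{enumerate}
\item {\rm(\cite{bl})} The marginals of $f$ are log-concave. If $f=e^{-V}$ on an open convex set, vanishes elsewhere, and $\nabla^2V\succ0$, then $\Var F\le\EE[\nabla F^\top(\nabla^2V)^{-1}\nabla F]$ for smooth square-integrable $F$.
\item There is an absolute constant $C$ such that $(2\pi e)^{-N/2}\le\sqrt{\det\Gamma}\,\sup f\le C^N$.
\end{enumerate}
\end{lemma}
The lower bound in part 2 holds because the Gaussian maximizes entropy for a given covariance. The upper bound is the slicing theorem of Klartag and Lehec \cite{kl}, in its equivalent form for log-concave densities \cite[Chapter 2]{bgvv}.

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

\begin{proof}
Linear measurements of $W$ are linear measurements of $\Lambda^{1/2}W\Lambda^{1/2}$, so we may assume $\Lambda=I$. Lemma~\ref{lem:wishart} gives $\EE J=I$ and $\EE\tr W=\nu\ell n$. The first identity in Eq.~\eqref{eq:ibp1}, applied to the posterior, shows that $J-I\in S$. Eq.~\eqref{eq:ibp2} with $q=\ell n(n+1)/2-N$ gives $\ip{J,\EE[W\mid\cF]}=\nu\ell n-2N$. Hence
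\begin{equation}\label{eq:trace}
\EE\ip{J-I,W}=-2N .
\end{equation}

Fix the answers. This fixes $S$, $J$ and $y=P_SW$. For this fixed subspace $S$, let $f_I$ and $f_J$ be the densities of the projections of $\cW(a,I)$ and $\cW(a,J)$ onto $S$. Both are log-concave. Since $J-I\in S$,
\[
f_J(x)=f_I(x)\,(\det J)^{\nu/2}\,e^{-\ip{J-I,x}/2}\qquad\text{for }x\in S .
\]
Differentiation under the integral gives $\nabla\log f_I(y)=P_S\,\EE[aW^{-1}-I/2\mid\cF]=(J-I)/2$. So $\nabla\log f_J(y)=0$, and $y$ maximizes $f_J$.

The covariance of $f_I$ is $2\nu$ times the identity. That of $f_J$ is $2\nu\Gamma$, where $\Gamma$ is the compression to $S$ of the operator $M\mapsto J^{-1}MJ^{-1}$. Lemma~\ref{lem:lc} gives
\begin{equation}\label{eq:ratio}
\nu\log\det J-\ip{J-I,W}=2\log\frac{f_J(y)}{f_I(y)}\ge2\log\frac{\sup f_J}{\sup f_I}\ge-CN-\log\det\Gamma .
\end{equation}

Let $\lambda_i$ be the eigenvalues of $J$, and put $\beta_i=(-\log\lambda_i-1)_+$. On $\VV$, the operator above has eigenvalues $1/(\lambda_i\lambda_j)$, where $i\le j$ lie in the same block. The logarithm of each is at most $2+\beta_i+\beta_j$. By interlacing, $\det\Gamma$ is at most the product of the $N$ largest of them. Each index occurs $n+1\le\nu$ times among the pairs, so
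\[
\log\det\Gamma\le2N+\nu\sum_i\beta_i .
\]
Substituting into Eq.~\eqref{eq:ratio} gives $\nu\sum_i\min\{-\log\lambda_i,1\}\le CN-\ip{J-I,W}$. Take expectations, and use Eq.~\eqref{eq:trace} and $\EE\sum_i(\lambda_i-1)=0$. We obtain
\[
\EE\sum_i\big(\lambda_i-1+\min\{-\log\lambda_i,1\}\big)\le CN/\nu\le CN/n .
\]
Every summand is nonnegative. It is also at least $(\lambda_i-2)/2$, because $\log\lambda\le\lambda/2$. The lemma follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

The quantity to be bounded is quadratic in $R=W^{-1}$, while Lemma~\ref{lem:budget} controls only the posterior mean of $R$. We replace one factor $R$ by a Gaussian sample and apply that lemma twice.

\begin{proof}
For vectors $v,w$ supported in one block, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j(v^\top M_jw)^2\le\norm v^2\norm w^2 .
\end{equation}
So the $\cF$-measurable matrix $K=\sum_jM_j^2$ satisfies $0\preceq K\preceq nI$ and $\tr K=N$. By Lemma~\ref{lem:budget},
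\begin{equation}\label{eq:first}
\EE\ip{K,R}=\frac{\EE\ip{K,J}}{2a}\le\frac{2N+n\,\EE\tr(J-2I)_+}{2a}\le\frac{CN}a .
\end{equation}

Given $W$, draw independent vectors $h_b\sim\cN(0,W_b^{-1})$, and write $h=(h_b)_b$. Put $\Sigma=\bigoplus_bh_bh_b^\top$ and $D=\sum_jM_j\Sigma M_j$. The queries are functions of $W$, and $\EE[\Sigma\mid W]=R$. Therefore
\[
\EE\ip{D,R}=\EE\sum_j\norm{M_j}_W^2,\qquad\EE\tr D=\EE\ip{K,R}.
\]
By Eq.~\eqref{eq:bessel}, $0\preceq D_b\preceq\norm{h_b}^2I$.

By Eq.~\eqref{eq:conj} with $m=1$, the law of $W$ given $h$ is $\cW(a+\frac12,\Lambda)$ with $\Lambda=I+\Sigma$. Define
\[
J'=(2a+1)\,\Lambda^{-1/2}\,\EE[R\mid\cF,h]\,\Lambda^{-1/2},\qquad E=(J'-2I)_+ .
\]
Lemma~\ref{lem:budget}, applied conditionally on $h$, gives $\EE[J'\mid h]=I$ and $\EE\tr E\le CN/n$. Also $J'\preceq2I+E$ and $0\preceq E\preceq J'$. The matrix $D$ is determined by $\cF$ and $h$. With $k=n/(2a)$ we obtain
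\begin{align*}
(2a+1)\,\EE\ip{D,R}&=\EE\ip{D,\Lambda^{1/2}J'\Lambda^{1/2}}\\
&\le2\,\EE\ip{D,\Lambda}+\sum_b\EE\Big[\norm{h_b}^2\big(\tr E_b+h_b^\top J'_bh_b\big)\Big]\\
&\le2\,\EE\tr D+3\sum_b\EE\norm{h_b}^4+k\,\EE\tr E+n\sum_b\EE\big|\norm{h_b}^2-k\big| .
\end{align*}
The last step uses $\ip{D,\Sigma}\le\sum_b\norm{h_b}^4$ and $\EE[\tr E_b\mid h]\le n$.

Write $h_b=W_b^{-1/2}u$ with $u$ an independent standard Gaussian vector. By Lemma~\ref{lem:wishart}, $\norm{h_b}^2=u^\top W_b^{-1}u$ is a ratio $\chi_n^2/\chi^2_{2a+2}$ of independent variables. Its mean is $k$. Since $10\le a\le n$, its second moment is
\[
\frac{n(n+2)}{2a(2a-2)}\le k^2\Big(1+\frac4a\Big).
\]
In particular $\EE|\norm{h_b}^2-k|\le2k/\sqrt a$. Combining these bounds with Eq.~\eqref{eq:first} gives
\[
(2a+1)\,\EE\sum_j\norm{M_j}_W^2\le C\Big(\frac Na+\frac{\ell n^2}{a^2}+\frac{\ell n^2}{a^{3/2}}\Big).
\]
Dividing by $2a+1$ completes the proof.
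\end{proof}

\end{document}
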